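\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ort}{\mathcal{O}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf A stable commutation principle for finite-dimensional semi-FTvN systems, with a constant polynomial in the dimension}
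\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a commutation principle of Gowda and Sossa, a local optimizer $a$ of $\Theta+F$ over an invariant set commutes with $\Theta'(a)$ when $F$ is invariant. We allow $F$ to change at rate $\eps$ along the group. For the automorphism group of any semi-FTvN system of finite dimension $d$, we prove that $(a,\Theta'(a))$ is then within squared distance $Cd^k\eps$ of an exactly commuting pair, where $C$ and $k$ are absolute constants. The power of $\eps$ is optimal, and the constant must grow at least linearly in $d$. For an arbitrary closed group of orthogonal transformations in finite dimension, the estimate holds with a constant that depends on the group and cannot be bounded in terms of $d$. For non-orthogonal groups it can fail.
\end{abstract}

\section{Introduction}

This paper determines what remains of a commutation principle when its invariance assumption holds only approximately.

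Let $\V$ be a real inner product space. A \emph{transformation group} is a closed subgroup $\G$ of the group of invertible bounded linear transformations of $\V$. We write $\Lie(\G)$ for the set of all $D$ with $\exp(tD)\in\G$ for every real $t$. Following Gowda and Sossa \cite{GS}, we say that
\begin{center}
\emph{$a$ commutes with $b$ relative to $\G$ if $\ip{Da}{b}=0$ for all $D\in\Lie(\G)$.}
\end{center}
Their main result extends the principles of Ram\'irez, Seeger and Sossa \cite{RSS} and of Gowda and Jeong \cite{GJ}.

\begin{theorem}[{\cite[Theorem 1.1]{GS}}]\label{thm:GS}
Let $E\subseteq\V$ and $F:\V\to\R$ be $\G$-invariant, and let $\Theta:\V\to\R$ be Fr\'echet differentiable. Then every local optimizer $a$ of $\Theta+F$ over $E$ commutes with $\Theta'(a)$ relative to $\G$.
\end{theorem}

An important setting for this theorem is a \emph{semi-FTvN system} $(\V,\W,\lambda)$. Here $\lambda:\V\to\W$ is a map between real inner product spaces such that $\|\lambda(x)\|=\|x\|$ and $\ip{x}{y}\le\ip{\lambda(x)}{\lambda(y)}$ for all $x,y$. The invertible linear maps $A$ with $\lambda\circ A=\lambda$ form a closed subgroup $\Aut(\V,\W,\lambda)$ of the orthogonal group $\Ort(\V)$. Euclidean Jordan algebras, normal decomposition systems and complete hyperbolic polynomials all give such systems \cite{GS}.

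For $\eps\ge0$, call $F$ \emph{$\eps$-invariant} on a $\G$-invariant set $E$ if
\[
|F(Ax)-F(x)|\le\eps\,\|A-I\|\qquad(x\in E,\ A\in\G),
\]
where the norm is the operator norm. The following is our main result; a fuller version is proved in Section~\ref{sec:principles}.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $k$ with the following property. Let $(\V,\W,\lambda)$ be a semi-FTvN system with $\dim\V=d<\infty$, and let $\G=\Aut(\V,\W,\lambda)$. Suppose that $E$ is $\G$-invariant, $F$ is $\eps$-invariant on $E$, and $\Theta$ is Fr\'echet differentiable. If $a$ is a local optimizer of $\Theta+F$ over $E$, then there are $a',b'\in\V$ that commute relative to $\G$ and satisfy
\[
\|a-a'\|^2+\|\Theta'(a)-b'\|^2\le C\,d^{k}\,\eps .
\]
\end{theorem}

In this setting, Theorem~\ref{thm:GS} is the case $\eps=0$. For $\eps>0$, differentiation only shows that the \emph{defect}
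\[
\df(a,b):=\sup\{\ip{Da}{b}:D\in\Lie(\G),\ \|D\|\le1\}
\]
is at most $\eps$ for $b=\Theta'(a)$. The difficulty is to pass from the defect to the squared distance
\[
\Delta(a,b):=\inf\{\|a-a'\|^2+\|b-b'\|^2: a'\text{ commutes with }b'\text{ relative to }\G\},
\]
because the commuting pairs form a singular variety. Let $K(\G)\in[0,\infty]$ be the least constant for which $\Delta\le K(\G)\df$ on $\V\times\V$. We show the following.
\begin{itemize}
\item \emph{For the automorphism group of a semi-FTvN system of dimension $d$, $K(\G)\le Cd^k$. Whenever $8$ divides $d$, there is such a system with $K(\G)\ge d/200$.}
\item \emph{In finite dimension, $K(\G)<\infty$ for every closed subgroup of $\Ort(\V)$, but these constants are unbounded already for $d=6$.}
\item \emph{There is a non-orthogonal transformation group on $\R^6$ with $K(\G)=\infty$.}
\end{itemize}

Other refinements of the commutation principle, such as \cite{JS,MRS}, assume exact invariance. For Hermitian matrices, comparing $\Delta$ with the defect is a form of the problem of almost commuting matrices. Square-root estimates there are due to Pearcy and Shields \cite{PS} and, with a dimension-free constant in the operator norm, to Kachkovskiy and Safarov \cite{KS}; see \cite{BK} for recent work in the Hilbert--Schmidt norm. We do not improve the constants in that particular system. Our point is a bound that is uniform over all systems.

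For a general compact group, $a$ and $b$ commute exactly when $a+ib$ is a zero of the moment map of the complexified action \cite{KN}. The quantitative theory of moment maps of B\"urgisser et al.\ \cite{BFG} gives estimates for each fixed action in terms of its \emph{weight margin}. This parameter is exponentially small already for tensors of order three \cite{FR}. As far as we know, no polynomial bound was available in the generality of Theorem~\ref{thm:main}.

Our proof first moves to a nearby well-conditioned point, a strategy used by Kwok, Lau, Lee and Ramachandran \cite{KLLR} for the Paulsen problem. We choose that point by maximizing a volume, as is customary in low-rank approximation \cite{GT}. We then show that a transformation which almost annihilates a generic vector is close to one that annihilates it exactly. This is a quantitative counterpart of the classical study of generic stabilizers \cite{AVE,HH}, and it uses the index argument of Andreev, Vinberg and Elashvili \cite{AVE}.

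The paper is arranged as follows. Section~\ref{sec:groups} bounds $K(\G)$ by a condition number of the group. Section~\ref{sec:round} contains the rounding result just mentioned. Section~\ref{sec:ftvn} gives the upper and lower bounds for semi-FTvN systems, and Section~\ref{sec:principles} derives the commutation principles.

\section{Approximate commutativity relative to a transformation group}\label{sec:groups}

We begin with two examples that show which restrictions are needed.

\begin{example}
Let $\G$ consist of the maps $(x,y)\mapsto(x,y+Nx)$ on $\R^3\times\R^3$, where the bilinear form $\ip{Nx}{y}$ runs through the span of
\[
x_0y_1-x_1y_0,\qquad x_1y_1-x_0y_2,\qquad x_0y_2-x_2y_0,\qquad x_2y_2 .
\]
Then $a$ commutes with $b$ if and only if these forms vanish on the first component $x$ of $a$ and the second component $y$ of $b$. When $x_0y_0\ne0$, this forces $x_2=y_2=0$ and then $x_1=y_1=0$. Put $v=(1,t,t^2)$, $a=(v,0)$ and $b=(0,v)$. For small $t$ we have $\Delta(a,b)\ge t^2$, whereas $\df(a,b)=O(t^4)$. Hence $K(\G)=\infty$.
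\end{example}

\begin{example}\label{ex:det}
For an integer $M\ge1$, let $\G=\{(g,u)\in U(2)\times U(1):\det g=u^M\}$ act on $\C^2\times\C=\R^6$. Its Lie algebra consists of the pairs $(X,i\theta)$ with $\tr X=iM\theta$. For $a=(0,1)$ and $b=(0,i)$ this gives $\df(a,b)\le2/M$. Suppose that $(a_1,a_2)$ commutes with $(b_1,b_2)$. Taking $\theta=1$ and an $X$ with $Xa_1=0$, we see that $a_2$ and $b_2$ are linearly dependent over $\R$. Hence $\Delta(a,b)\ge1$ and $K(\G)\ge M/2$.
\end{example}

From here through Section~\ref{sec:ftvn}, $\dim\V=d<\infty$ and $\G$ is a closed subgroup of $\Ort(\V)$. The elements of $\g:=\Lie(\G)$ are then skew-symmetric. We assume $\g\ne0$, since otherwise all pairs commute, and we equip $\g$ with the Frobenius norm $\|\cdot\|_2$.

For $x\in\V$, the map $L_x:\g\to\V$, $D\mapsto Dx$, has range $\g x$ and kernel $\g_x$. Let $r\le d$ be the largest rank of these maps, and let $\sigma(x)$ be the $r$th largest singular value of $L_x$. The function $\sigma$ is $\G$-invariant. Put
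\[
\sigma_\G:=\max_{\|x\|=1}\sigma(x)\in(0,1].
\]

\begin{lemma}\label{lem:vol}
Let $B\subseteq\V$ be a closed ball of radius $\delta>0$, and put $\kappa=d^2/\delta$. Let $x$ maximize over $B$ the operator norm of the exterior power $\omega(y):=\Lambda^rL_y$. Then:
\begin{itemize}
\item[$(a)$] $\|Dn\|\le\kappa\|n\|\,\|Dx\|$ for all $D\in\g$ and $n\perp\g x$.
\item[$(b)$] $\sigma(x)\ge\sigma_\G/\kappa$.
\item[$(c)$] Let $y\in B$ and $\eta=\kappa\|y-x\|$. If $v\perp\g y$, the projection of $v$ onto $\g x$ has norm at most $\eta\|v\|$. If $D\in\g_y$, the projection of $D$ onto $\g_x^\perp$ has norm at most $\eta\|D\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\omega$ is a nonzero polynomial of degree $r$, so $\omega(x)\ne0$ and $L_x$ has rank $r$. Kellogg's form of Markov's inequality \cite{Kel} states that a real polynomial $p$ of degree at most $r$ satisfies $\|\nabla p\|\le(r^2/\delta)\max_B|p|$ on $B$. Applying it to the matrix coefficients of $\omega$ gives
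\begin{equation}\label{eq:markov}
\|\partial_v\omega(y)\|\le\kappa\|v\|\,\|\omega(x)\|\qquad(y\in B,\ v\in\V).
\end{equation}

$(a)$ We may take $\|n\|=1$. If $Dx=0$, then $Dv\in\g x$ for every $v$; otherwise $L_{x+tv}$ would have rank greater than $r$ for small $t\ne0$. By skew-symmetry, $Dn=0$. So it suffices to treat $0\ne D\in\g_x^\perp$.

Choose $D_2,\dots,D_r\in\g_x^\perp$ so that the vectors $D_jx$ are orthonormal and orthogonal to $Dx$. The element $\xi=D\wedge D_2\wedge\dots\wedge D_r$ spans $\Lambda^r\g_x^\perp$. Therefore $\|\omega(x)\|\,\|\xi\|=\|\omega(x)\xi\|=\|Dx\|$. By the product rule,
\[
\ip{\partial_v\omega(x)\xi}{n\wedge D_2x\wedge\dots\wedge D_rx}=\ip{Dv}{n}=-\ip{v}{Dn}.
\]
Now (\ref{eq:markov}) gives $|\ip{v}{Dn}|\le\kappa\|v\|\,\|Dx\|$ for all $v$.

$(b)$ Take a unit vector at which $\sigma$ equals $\sigma_\G$, and let $n$ maximize $\ip{\cdot}{x}$ on its orbit. Then $n\perp\g x$. By $(a)$ and the minimax description of singular values, $\sigma_\G=\sigma(n)\le\kappa\sigma(x)$.

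$(c)$ By (\ref{eq:markov}), $\|\omega(y)-\omega(x)\|\le\eta\|\omega(x)\|$. Let $\iota_v$ denote contraction with $v$, and let $P$ be the projection onto $\g x$. If $v\perp\g y$, then $\iota_v\omega(y)=0$, while $\|\iota_v\omega(x)\|=\|Pv\|\,\|\omega(x)\|$. Hence $\|Pv\|\le\eta\|v\|$. The same argument applied to the transposes of $\omega(y)$ and $\omega(x)$ proves the second claim.
\end{proof}

For $\theta\in\R$, put $a_\theta=a\cos\theta+b\sin\theta$ and $b_\theta=-a\sin\theta+b\cos\theta$. Skew-symmetry gives $\ip{Da_\theta}{b_\theta}=\ip{Da}{b}$. So this isometry of $\V\times\V$ preserves both $\df$ and $\Delta$.

\begin{lemma}\label{lem:rot}
If $\df(a,b)\le\eps$, there is a $\theta$ such that
\[
\|Db_\theta\|\le10d\,\big(\|Da_\theta\|+\sqrt\eps\,\|D\|\big)\qquad(D\in\g).
\]
\end{lemma}

\begin{proof}
Suppose not, and put $\gamma=1/(10d)$. For each $\theta$ there is then a $D_\theta\in\g$ such that $u_\theta:=D_\theta b_\theta$ is a unit vector, $p_\theta:=D_\theta a_\theta$ has norm at most $\gamma$, and $\sqrt\eps\|D_\theta\|\le\gamma$. For two angles $\theta$ and $\phi$,
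\begin{align*}
\ip{[D_\theta,D_\phi]a}{b}&=\ip{D_\theta a}{D_\phi b}-\ip{D_\theta b}{D_\phi a}\\
&=\big(\ip{u_\theta}{u_\phi}+\ip{p_\theta}{p_\phi}\big)\sin(\phi-\theta)\\
&\qquad+\big(\ip{p_\theta}{u_\phi}-\ip{u_\theta}{p_\phi}\big)\cos(\phi-\theta).
\end{align*}
The left side has modulus at most $2\eps\|D_\theta\|\|D_\phi\|\le2\gamma^2$. Hence
\[
|\ip{u_\theta}{u_\phi}\sin(\phi-\theta)|\le2\gamma+3\gamma^2\le3\gamma .
\]
Take the $N=2d$ angles $j\pi/N$, $0\le j<N$, and write the Gram matrix of the corresponding vectors $u_\theta$ as $I+R$. Since $\sum_{j=1}^{N-1}\sin^{-2}(j\pi/N)\le N^2$, we get $\|R\|_2^2\le9\gamma^2N^3<d$. But $I+R$ has rank at most $d$, so $-1$ is an eigenvalue of $R$ of multiplicity at least $d$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:sigma}
$K(\G)\le1000\,d^6\sigma_\G^{-2}$.
\end{theorem}

\begin{proof}
Let $\eps=\df(a,b)>0$, $\delta=\sqrt\eps$ and $\rho=d^2/\sigma_\G\ge1$. After a rotation, the inequality of Lemma~\ref{lem:rot} holds with $\theta=0$. Let $x$ be given by Lemma~\ref{lem:vol} for the ball of radius $\delta$ about $a$.

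Let $u$ be a unit vector in $\g x$. By Lemma~\ref{lem:vol}$(b)$, $u=Dx$ for some $D\in\g$ with $\|D\|\le\rho/\delta$. Then $\|Da\|\le1+\rho$, and so $\|Db\|\le10d(1+2\rho)\le30d\rho$. Therefore
\[
\ip{u}{b}=\ip{Da}{b}-\ip{x-a}{Db}\le\rho\delta+30d\rho\delta\le31d\rho\delta .
\]
Thus $b$ is within $31d\rho\delta$ of its projection $b'$ onto $(\g x)^\perp$. Since $x$ commutes with $b'$, we obtain $\Delta(a,b)\le(1+961d^2\rho^2)\eps$.
\end{proof}

\section{Rounding to an exact stabilizer}\label{sec:round}

In this section $\G$ is also assumed connected. Write $\g=\s\oplus\mathfrak z$, where $\s=\bigoplus_i\s_i$ is the sum of the simple ideals and $\mathfrak z$ is the center. Among the skew-symmetric transformations commuting with $\s$, fix a maximal abelian subalgebra $\ft$ containing $\mathfrak z$. In general $\ft\not\subseteq\g$.

\begin{proposition}\label{prop:round}
There are absolute constants $C_1,k_1$ with the following property. Let $D\in\g$ and $\tau>0$, and let $\V_0$ be the sum of the eigenspaces of $D^TD$ with eigenvalues at most $\tau^2$. Suppose that
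\begin{equation}\label{eq:cover}
\g x_0+\V_0=\V\quad\text{for some }x_0\in\V_0 .
\end{equation}
Then some $D'\in\s\oplus\ft$ vanishes on $\V_0$ and satisfies $\|D-D'\|_2\le C_1d^{k_1}\tau$.
\end{proposition}

The eigenvalues of $D$ are integer linear forms in suitable coordinates, and we must make the small ones vanish. A general integer system can be exponentially ill-conditioned. We show that (\ref{eq:cover}) forces this system to be essentially that of a signed graph.

\subsection{Linear systems and modules}

Call a linear form in unknowns $\xi_1,\xi_2,\dots$ \emph{graphic} if it is $\pm\xi_i$ or $\pm\xi_i\pm\xi_j$. We allow $i=j$, so $0$ and $2\xi_i$ are graphic.

\begin{lemma}\label{lem:linear}
For each integer $p\ge0$ there is a constant $c(p)$ with the following property. Consider a homogeneous linear system with integer coefficients. Let $N\ge2$ bound the number of equations, the number of unknowns and the moduli of the coefficients. Suppose that all forms become graphic after deleting at most $p$ special unknowns and at most $p$ special equations. Then a point at which every form has modulus at most $\eta$ lies within $N^{c(p)}\eta$ of the solution space.
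\end{lemma}

\begin{proof}
Join two non-special unknowns if they occur together in a non-special equation, and choose a rooted spanning forest of this graph. Solve the equations of the forest for the unknowns other than the roots. Each other non-special equation now has the form $m\xi+\ell=0$, where $\xi$ is a root, $m\in\{0,\pm1,\pm2\}$, and $\ell$ involves only special unknowns. For each root that occurs with $m\ne0$, solve one such equation for it.

The eliminated unknowns are now linear forms in the others, with coefficients in $\frac12\mathbb Z$ of size $N^{O(1)}$. The given point satisfies these relations up to $N^{O(1)}\eta$. In the reduced system, the non-special equations involve only special unknowns. So twice its matrix is an integer matrix $A$ of rank $q\le2p$ and norm $N^{O(1)}$. If $q=0$ we are done. Otherwise, the product of the squares of the nonzero singular values of $A$ is a sum of squares of minors, hence at least $1$. The least nonzero singular value is thus at least $\|A\|^{1-q}$. Project onto $\ker A$ and recover the eliminated unknowns.
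\end{proof}

An irreducible complex $\s$-module is \emph{standard} if $\s$ acts on it as $\mathfrak{su}(n)$ on $\C^n$, $n\ge2$, or as $\mathfrak{sp}(m)$ on $\C^{2m}$. An ideal has \emph{type A} if it is isomorphic to $\mathfrak{su}(n)$ with $n\ge3$. It has \emph{type C} if it is isomorphic to $\mathfrak{sp}(m)$ with $m\ge1$; this includes $\mathfrak{su}(2)$. We use two classical facts.

\begin{itemize}
\item[(F1)] If the compact group generated by $\s$ is transitive on the complex lines of a module of dimension at least $2$, then the module is standard. This follows from the classification of transitive actions on spheres \cite{MS,Bor}.
\item[(F2)] The \emph{index} of a module $U$ of a simple ideal is $\tr_U(X^2)/\tr((\ad X)^2)$. It is additive in $U$ and is an integer multiple of $1/(2h)$, where $h$ is the dual Coxeter number. Up to duality, the nontrivial irreducible modules of index at most $1$ are as follows in the cases we need \cite{AVE,Dyn}.
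\begin{itemize}
\item For $\mathfrak{sp}(m)$: the standard module, the adjoint module, $\Lambda^2_0$ (for $m\ge2$, of index $\frac{m-1}{m+1}$), and, for $m=3$, the symplectic module $\Lambda_0^3$ of index $\frac58$.
\item For $\mathfrak{su}(n)$ with $n\ge10$: the standard module, and $\Lambda^2$, $S^2$ and the adjoint module. The last three have index at least $\frac25$.
\item For $\mathfrak{so}(n)$ of rank at least $9$: the vector module and the adjoint module.
\end{itemize}
\end{itemize}

Let $X$ run through an orthonormal basis of $\s$. On a unitary module $U$, define
\[
f(u,v)=\sum_X\ip{Xu}{v}^2 .
\]
If $U$ has an invariant symplectic form $\beta$, it also has an invariant quaternionic structure $j$. We then define the invariant quartic $q(u)=\sum_X\beta(Xu,u)^2$, which is familiar from the theory of Lie superalgebras \cite{Kos}. A \emph{quaternionic line} is a complex plane spanned by $u$ and $ju$.

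\begin{lemma}\label{lem:quartic}
Let $U$ be an irreducible unitary $\s$-module that is neither trivial nor standard.
\begin{itemize}
\item[$(a)$] $f(u,v)\ne0$ for almost every orthonormal pair $(u,v)$.
\item[$(b)$] If $U$ is symplectic, then the restriction of $q$ to almost every quaternionic line is not the square of a quadratic form.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Otherwise $f$ vanishes on all orthonormal pairs, by analyticity. Let $\Omega$ be the restriction of $\sum X\otimes X$ to $S^2U$. Under the full unitary group of $U$, $\operatorname{End}(S^2U)$ is the orthogonal sum of two subspaces. One consists of the operators $Z\otimes1+1\otimes Z$. The other is irreducible and is spanned by the operators $(v\otimes v)(u\otimes u)^*$ with $u\perp v$. Hence $\Omega=Z\otimes1+1\otimes Z$ for a unique $Z$, which is scalar by Schur's lemma.

It follows that the linear form $X\mapsto\ip{Xu}{u}$ has the same length for all unit vectors $u$. After moving $u$ in its orbit, this form is supported on a Cartan subalgebra, where it is a convex combination of weights. It can be as long as the highest weight only if $u$ is an extremal weight vector. So the group is transitive on lines, contrary to (F1).

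$(b)$ The quaternionic lines are a real form of the Grassmannian of complex planes, so a set of them of positive measure is Zariski dense. If $(b)$ fails, $q$ is therefore a square on every plane. Then $q$ is itself a square, because a generic projective line meets the components of $\{q=0\}$ transversally at distinct points when $q\ne0$. Its square root is an invariant quadratic form. An irreducible symplectic module has no nonzero such form, so $q=0$.

Let $v_\pm$ be weight vectors of weights $\pm\nu$, where $\nu$ is the highest weight, and put $u=v_++v_-$. Suppose that $2\nu$ is not a root. Then $X\mapsto\beta(Xu,u)$ vanishes on the root spaces and equals $2\beta(v_+,v_-)\nu$ on the Cartan subalgebra. This gives $q(u)\ne0$. So $2\nu$ is a root. The only roots divisible by $2$ in the weight lattice are the long roots in type C. Hence $U$ is standard, a contradiction.
\end{proof}

\subsection{Summands and clusters}

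Assume the hypotheses of Proposition~\ref{prop:round}. The centralizer of $\s$ in $\Ort(\V)$ is a product of orthogonal, unitary and symplectic groups. From the form of their maximal tori, $\V$ is an orthogonal sum of $(\s\oplus\ft)$-invariant \emph{summands} $Y$ of two kinds.
\begin{itemize}
\item A \emph{real summand} is annihilated by $\ft$, and $\widehat Y:=Y\otimes\C$ is an irreducible $\s$-module.
\item A \emph{complex summand} carries a complex structure $J_Y$ for which $\widehat Y:=Y$ is an irreducible complex $\s$-module. The maps $J_Y$, extended by zero, form a basis of $\ft$.
\end{itemize}
Each $\widehat Y$ is a tensor product of irreducible \emph{factors}, one for each simple ideal that acts nontrivially on $Y$. Call $Y$ \emph{bifundamental} if there are exactly two factors and both are standard. Write
\[
D=\sum_iD_i+\sum_Yc_YJ_Y\qquad(D_i\in\s_i),
\]
and put $c_Y=0$ for real summands.

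Let $Y$ be a sum of summands. The projection of $\V_0$ onto $Y$ is $Y_0:=Y\cap\V_0$, so (\ref{eq:cover}) passes to $Y$. The action map $\G\times Y_0\to Y$ is thus a submersion at some point, and its image contains an open set. Consequently,
\begin{equation}\label{eq:meet}
\text{every $\G$-invariant subset of full measure in $Y$ meets $Y_0$.}
\end{equation}

Now let $Y$ be one summand, and divide its factors into two groups, so that $\widehat Y=U\otimes U'$. Let $H_U$ be the traceless Hermitian operator by which $-\sqrt{-1}\sum_iD_i$ acts on $U$. The \emph{spectrum} of a vector in $U$ is the set of eigenvalues of $H_U$ that occur in it. Cut the spectrum of $H_U$ at every gap longer than $2\tau$. This splits $U$ into orthogonal subspaces, called \emph{clusters}. The eigenvalues in one cluster span an interval of length at most $2d\tau$.

An element $y\in Y_0$ involves only pairs of eigenvalues $\alpha$ of $H_U$ and $\alpha'$ of $H_{U'}$ with $|\alpha+\alpha'+c_Y|\le\tau$. This has two consequences.
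\begin{itemize}
\item[(C1)] The operator $h_U(y):=\tr_{U'}(yy^*)$ preserves each cluster. In particular, an eigenvector for a simple eigenvalue lies in one cluster.
\item[(C2)] If $u\in U$ has spectrum in an interval $I$, then the contraction of $y$ with $u$ has spectrum within $\tau$ of $-c_Y-I$.
\end{itemize}

We regard $y\in Y$ as a matrix. It is a complex matrix if $Y$ is complex. If $Y$ is real, then $U$ and $U'$ are both orthogonal or both symplectic, and $y$ is a real or a quaternionic matrix accordingly. Over the relevant field, a Gaussian $y$ almost surely has full rank and distinct singular values. Its left and right singular lines form uniformly distributed frames.

\begin{lemma}\label{lem:structure}
Let $Y$ be a summand.
\begin{itemize}
\item[$(a)$] Suppose that $Y$ is not bifundamental. Let $U$ be a factor and $U'$ the product of the other factors. If $\dim U\le\dim U'$, then $\|H_U\|\le100d\tau$.
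\item[$(b)$] If $Y$ is complex and $\widehat Y$ has a nonzero $\s$-invariant symmetric bilinear form, then $|c_Y|\le\tau$.
\item[$(c)$] Suppose that $Y$ is complex and bifundamental. Suppose also that it has a factor of dimension at least $3$ whose ideal acts on a second bifundamental summand. Then $\|H_U\|\le4d\tau$ for each factor $U$ of $Y$ of least dimension.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Suppose that $A:=\|H_U\|>100d\tau$. Then $U$ has at least two clusters. One of $U,U'$ is not standard; call it $U^\sharp$.

First let $Y$ be complex. By (\ref{eq:meet}) and Lemma~\ref{lem:quartic}$(a)$, there is a $y\in Y_0$ with singular value decomposition $\sum_ks_ku_k\otimes u_k'$, where the $s_k$ are positive and distinct, the $u_k$ form a basis of $U$, and $f$ is nonzero on every pair of distinct singular vectors in $U^\sharp$. By (C1), some $u_k$ and $u_l$ lie in different clusters. Their spectra lie in intervals more than $2\tau$ apart. By (C2), the spectra of $u_k'$ and $u_l'$ also lie in disjoint intervals. However, $f(u,v)=0$ whenever $u$ and $v$ have spectra in disjoint intervals, since $\sum X\otimes X$ commutes with the action of $\s$ on the tensor square. This is a contradiction.

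Next let $Y$ be real, with $U$ and $U'$ orthogonal. By (\ref{eq:meet}), there is a $y\in Y_0$ for which the real symmetric operator $h_U(y)$ has simple eigenvalues. By (C1), every cluster is spanned by real vectors. Its eigenvalues are then symmetric about $0$, so there is only one cluster. This is a contradiction.

Finally let $Y$ be real, with $U$ and $U'$ symplectic. By (\ref{eq:meet}) and Lemma~\ref{lem:quartic}$(b)$, there is a $y\in Y_0$ of full rank, with distinct singular values, such that $q$ is not a square on any singular quaternionic line in $U^\sharp$. By (C1), the top cluster contains an eigenvector $u$ of $h_U(y)$. Then $u$ and $ju$ span a singular line, and their contractions with $y$ span a singular line in $U'$. By (C2), each of these lines has a basis $w_+,w_-$ with spectra within $(2d+1)\tau$ of $A$ and $-A$, respectively. The polarization of $q$ vanishes on four eigenvectors whose eigenvalues have nonzero sum. As $2A>4(2d+1)\tau$, the quartic $q(sw_++tw_-)$ is a multiple of $s^2t^2$. This is a square, a contradiction.

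$(b)$ By (\ref{eq:meet}), the associated quadratic form does not vanish on $Y_0$. The form pairs opposite weights of $\s$. So there is an $\alpha$ with $|\alpha+c_Y|\le\tau$ and $|-\alpha+c_Y|\le\tau$.

$(c)$ Let $U^\sharp$ be the factor in question and $Z$ the second summand. The corresponding factor of $Z$ is $U^\sharp$ or its conjugate. So each $z\in Z$ gives, equivariantly, a Hermitian operator $h(z)$ on $U^\sharp$, which preserves the clusters when $z\in Z_0$. For almost every $z$ its top eigenvalue has multiplicity at most $2$, so $h(z)$ is not scalar. For such $z$, $\ip{h(z)u}{v}\ne0$ for almost every orthonormal pair $(u,v)$.

Apply (\ref{eq:meet}) to $Y\oplus Z$. We obtain $z\in Z_0$ and a $y\in Y_0$ of full rank, with distinct singular values, whose singular vectors $u_k\in U^\sharp$ satisfy $\ip{h(z)u_k}{u_l}\ne0$ for all $k\ne l$. By (C1), all the $u_k$ lie in the same cluster. By (C2), the singular vectors on each side have spectra in one interval of length at most $(2d+2)\tau$. In a factor $U$ of least dimension they form a basis. Since $H_U$ is traceless, the claim follows.
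\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}

Call a quantity \emph{negligible} if its modulus is at most $cd^{c'}\tau$ with absolute constants $c,c'$. These constants are enlarged only a bounded number of times below.

Choose a Cartan subalgebra of each $\s_i$ containing $D_i$. For ideals of type A or C, and for those of rank at least $9$, use the usual coordinates $e_1,e_2,\dots$ on it. In type A they satisfy the \emph{trace equation} $\sum e_a=0$. For the other ideals use the fundamental weights as coordinates. With the $c_Y$, these are coordinates on a Cartan subalgebra of $\s\oplus\ft$.

The weights on $\widehat Y$ are the forms $\mu+c_Y$, where $\mu$ is a weight of $\s$. They have integer coefficients that are polynomially bounded in $d$. Call such a form \emph{tight} if its value at $D$ has modulus at most $\tau$. It suffices to find a solution $D'$ of the trace equations, at negligible distance from $D$, at which all tight forms vanish.

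Every root of $\s_i$ is a difference of two weights of any nontrivial $\s_i$-module. So the coordinates of $D_i$ are negligible as soon as $D_i$ acts negligibly on one such module.

\smallskip
\emph{Step 1: discarding coordinates by Lemma~\ref{lem:structure}.} In each summand that is not bifundamental and has at least two factors, fix a factor of largest dimension and \emph{discard} the ideals of all other factors. Also discard the coordinates $c_Y$ covered by part $(b)$ of the lemma and the ideals covered by part $(c)$. All discarded coordinates of $D$ are negligible.

\smallskip
\emph{Step 2: discarding by the index.} Let $\s_i$ be an ideal not discarded in Step 1. Let $Y^i$ be the sum of the non-bifundamental summands on which it acts, and let $\ell$ be the index of the $\s_i$-module $Y^i\otimes\C$. Every other ideal acting on $Y^i$ was discarded in Step 1.

Let $y_0$ be the projection of $x_0$ onto $Y^i$. The Cartan subalgebra preserves $Y^i_0$. So by (\ref{eq:cover}), the vectors $X_\alpha y_0$ span $(Y^i/Y^i_0)\otimes\C$, where $X_\alpha$ runs through the root vectors of the ideals acting on $Y^i$. The vector $X_\alpha y_0$ involves only weights whose value at $D$ is within $\tau$ of $\alpha(D)$. Write these vectors in a weight basis of the quotient, and take a nonzero term of a nonzero maximal minor. This assigns distinct roots $\alpha$ to the weights $w$ of the quotient, counted with multiplicity, so that $|w(D)-\alpha(D)|\le\tau$. The weights of $Y^i_0$ have modulus at most $\tau$ at $D$. Since the simple ideals and $\ft$ are mutually orthogonal for the trace form of $Y^i$, we obtain
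\[
\sqrt\ell\,\|\ad D_i\|_2\le\|D|_{Y^i}\|_2\le\|\ad D_i\|_2+\sum_{j\ne i}\|\ad D_j\|_2+\tau\sqrt d .
\]
The sum is over the other ideals acting on $Y^i$, so it is negligible. If $\ell>1$, then $\ell-1\ge1/(2h)$ by (F2), where $h=O(d)$. In that case $D_i$ is negligible, and we discard $\s_i$ too.

Set all discarded coordinates equal to zero, both in $D$ and in the tight forms. This moves $D$ negligibly, and the tight forms remain negligible at the new point. Each surviving ideal has $\ell\le1$.

\smallskip
\emph{Step 3: the shape of the remaining system.} Let $\s_i$ be a surviving ideal of type C. The module $\Lambda_0^3$ does not occur in $Y^i\otimes\C$: it is symplectic, so its multiplicity would be even, giving $\ell\ge5/4$. If a complex summand has $\Lambda^2_0$ or the adjoint module as its $\s_i$-factor, it has no other factor, since otherwise $\ell\ge4/3$. Its coordinate $c_Y$ was therefore discarded in Step 1. Thus the forms coming from $Y^i$ are among $\pm e_a+c_Y$, $\pm e_a$ and $\pm e_a\pm e_b$, and all are graphic.

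Let $\s_i$ be a surviving ideal of rank at least $9$. By (F2), the forms coming from $Y^i$ become graphic after deleting at most two unknowns $c_Y$.

Call a bifundamental summand a \emph{link} if both of its ideals survive. The other bifundamental summands give graphic forms, and so do the summands with no surviving ideal. A link between two ideals of type C has an invariant symmetric form. It therefore has no surviving $c_Y$, and its forms are graphic as well. A link involving an ideal of type A is complex. Since neither of its ideals was discarded by Lemma~\ref{lem:structure}$(c)$, each of them is either $\mathfrak{sp}(1)$ or acts on no other bifundamental summand.

To each surviving ideal not of type C we now attach a \emph{block}. Its ideals are the given one and, if there is one, the ideal linked to it, unless that ideal is $\mathfrak{sp}(1)$. Its equations are the trace equations of these ideals and the tight forms of all summands on which they act. If the linked ideal is $\mathfrak{sp}(1)$, its single coordinate is called the \emph{shared unknown} of the block. Two linked ideals of type A give the same block. The equations and unknowns outside all blocks, together with the shared unknowns, form the \emph{core}.

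The core is graphic. A block has no unknown in common with the rest of the system except its shared unknown. Each block satisfies Lemma~\ref{lem:linear} with an absolute $p$. Indeed, its special equations are the trace equations, of which there are at most two. Its special unknowns are the shared unknown, the $c_Y$ of its link, the coordinates of its ideals of rank at most $8$, and at most two unknowns $c_Y$ for each ideal of larger rank.

\smallskip
\emph{Step 4: rounding.} Consider a block with a shared unknown $e$, and let $S$ be its solution space. If $e$ vanishes on $S$, then the current value of $e$ is negligible by Lemma~\ref{lem:linear}. In that case add the graphic equation $e=0$ to the core. Otherwise, take a unit vector of $S$ orthogonal to $S\cap\{e=0\}$. Apply Lemma~\ref{lem:linear} to this vector and to the block enlarged by the equation $e=0$. It shows that $1/|e|$ is polynomially bounded at this vector. So $S$ contains a vector $v_S$ of polynomially bounded norm with $e=1$.

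By Lemma~\ref{lem:linear}, we can round the core, and each block separately, to exact solutions at negligible distance. The value of a shared unknown in a block then differs negligibly from its value in the core. In the first case above both values are zero. In the second, we make them agree by adding a negligible multiple of $v_S$ to the solution of the block. Each block is corrected at most once, and the core is not changed. The resulting point is the required $D'$.\qed

\section{Semi-FTvN systems}\label{sec:ftvn}

\begin{definition}
A closed subgroup $\G$ of $\Ort(\V)$ is saturated if $\Lie(\G)$ contains every skew-symmetric $T$ such that $T$ commutes with $\Lie(\G)$ and each $\exp(tT)$ maps every $\G$-orbit into itself.
\end{definition}

The automorphism group of a semi-FTvN system is saturated, because an invertible linear map that preserves its orbits preserves $\lambda$. Any closed subgroup of $\Ort(\V)$ that contains its own centralizer is also saturated. One example is $U(n)\times U(n)\times U(n)$ acting on $\C^n\otimes\C^n\otimes\C^n$.

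\begin{theorem}\label{thm:poly}
There are absolute constants $C,k$ such that $K(\G)\le Cd^k$ for every saturated group on a space of finite dimension $d$. In particular, this holds for the automorphism group of every semi-FTvN system of dimension $d$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sigma}, it suffices to bound $1/\sigma_\G$ by a polynomial in $d$. Let $x$ be given by Lemma~\ref{lem:vol} for the unit ball. Then $\kappa=d^2$, and $\|x\|=1$ by homogeneity. Choose $D\in\g_x^\perp$ with $\|D\|_2=1$ and $\|Dx\|=\sigma(x)\le\sigma_\G$. Put $\tau=4d^2\sigma_\G$, define $\V_0$ as in Proposition~\ref{prop:round}, and let $x_0$ be the projection of $x$ onto $\V_0$.

Every $v\in\V$ is within $\|Dv\|/\tau$ of $\V_0$. Hence $\kappa\|x-x_0\|\le1/4$, and by Lemma~\ref{lem:vol}$(a)$ every $n\perp\g x$ is within $\|n\|/4$ of $\V_0$.

Suppose that a unit vector $v$ is orthogonal to $\g x_0+\V_0$. Write $v=n+u$ with $n\perp\g x$ and $u\in\g x$. Then $\ip{v}{n}\le1/4$, and $\|u\|\le1/4$ by Lemma~\ref{lem:vol}$(c)$. This contradicts $\|v\|=1$, so (\ref{eq:cover}) holds.

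Apply Proposition~\ref{prop:round} to the identity component $\G_0$. We obtain $D'=S+T$, with $S\in\s$ and $T\in\ft$, that vanishes on $\V_0$ and satisfies $\|D-D'\|_2\le C_1d^{k_1}\tau$.

We claim that $T\in\g$. For $y\in\V_0$ we have $Ty=-Sy\in\g y$. As $T$ commutes with $\G_0$, the relation $Ty\in\g y$ holds on $\G_0\V_0$, which contains an open set. So for every $\G_0$-invariant polynomial $p$, the polynomial $\ip{\nabla p(y)}{Ty}$ vanishes identically. Invariant polynomials separate the orbits of a compact group. Hence $\exp(tT)$ preserves every $\G_0$-orbit, and therefore every $\G$-orbit. Saturation gives $T\in\g$.

Thus $D'\in\g_{x_0}$, and Lemma~\ref{lem:vol}$(c)$ gives $\ip{D'}{D}\le\|D'\|_2/4$. It follows that $\|D-D'\|_2^2\ge15/16$. Therefore $1/2\le4C_1d^{k_1+2}\sigma_\G$, as required.
\end{proof}

Some polynomial growth is unavoidable.

\begin{proposition}\label{prop:lower}
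If $8$ divides $d$, there is a semi-FTvN system of dimension $d$ containing elements $a,b$ such that, relative to its automorphism group, $\df(a,b)\le1$ and $\Delta(a,b)\ge d/200$.
\end{proposition}

\begin{proof}
Let $m=d/4$, let $\V=\mathbb H^m$, and put
\[
\varphi(x)=\big(|x_1|^2,\dots,|x_m|^2,\ x_1x_2\cdots x_m\big).
\]
For small $c>0$, the map $\psi=\big(c\varphi,\sqrt{1-c^2\|\varphi\|^2}\big)$ is a $1$-Lipschitz map from the unit sphere of $\V$ into a unit sphere. So $\lambda(x)=\|x\|\,\psi(x/\|x\|)$, with $\lambda(0)=0$, defines a semi-FTvN system. Its automorphisms are the orthogonal maps that preserve $\varphi$.

An element $D$ of the Lie algebra preserves each $|x_i|^2$. So $(Dx)_i=p_ix_i-x_iq_i$ with imaginary quaternions $p_i,q_i$. Put $y_i=x_1\cdots x_i$. The condition that $D$ preserve the product reads
\[
p_1+\sum_{i<m}y_i(p_{i+1}-q_i)y_i^{-1}-y_mq_my_m^{-1}=0 .
\]
The nonzero quaternions $y_i$ can be varied independently. So the Lie algebra consists exactly of the maps
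\[
(Dx)_i=q_{i-1}x_i-x_iq_i,\qquad q_0=q_m=0 .
\]
The $i$th block has norm $|q_{i-1}|+|q_i|$, so $|q_i|\le\|D\|$.

Let $a=(1,\dots,1)$. Let $b_i=0$ for $i\le m/2$ and $b_i=u$ for $i>m/2$, where $u$ is a unit imaginary quaternion. Then $\ip{Da}{b}=\ip{q_{m/2}}{u}$, so $\df(a,b)\le1$.

If $a'$ and $b'$ commute, then $\operatorname{Im}(b'_{i+1}\overline{a'_{i+1}})=\operatorname{Im}(\overline{a'_i}\,b'_i)$ for $i<m$. Taking moduli, we see that the area of the parallelogram spanned by $a_i'$ and $b_i'$ does not depend on $i$. For $(a,b)$, this area is $0$ for half of the indices and $1$ for the others. So the areas differ by at least $1/2$ for at least $m/2$ indices. Moving $a_i$ and $b_i$ by at most $1/5$ each changes the area by at most $11/25$. Hence $\Delta(a,b)\ge m/50=d/200$.
\end{proof}

\noindent{\bf Remarks.} $(\alpha)$ For any closed $\G\subseteq\Ort(\V)$, the orthogonal maps that preserve every $\G$-orbit form a saturated group with the same orbits, and hence with the same commuting pairs. So Theorem~\ref{thm:poly} applies to the commutativity relation of every such group, provided that the defect is measured in this larger group. Example~\ref{ex:det} shows that this proviso cannot be dropped.

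$(\beta)$ Replacing $(a,b)$ by $(ta,tb)$ multiplies both $\Delta$ and $\df$ by $t^2$. Unless all pairs commute, $\Delta$ therefore cannot be bounded by a multiple of a higher power of $\df$, even near the origin.

\section{Commutation principles}\label{sec:principles}

We now prove Theorem~\ref{thm:main}, together with versions for variational inequalities and nonsmooth objectives. The first step is the differentiation along one-parameter subgroups used in \cite{GJ,GS}. Nonsmooth principles under exact invariance appear in \cite{JS}.

\begin{theorem}\label{thm:final}
Let $\G$ be a transformation group on a real inner product space $\V$. Let $E$ be $\G$-invariant, let $F$ be $\eps$-invariant on $E$, and let $a\in E$. Then $\df(a,b)\le\eps$ in each of the following cases.
\begin{itemize}
\item[$(i)$] $\Theta$ is Fr\'echet differentiable, $a$ is a local optimizer of $\Theta+F$ over $E$, and $b=\Theta'(a)$.
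\item[$(ii)$] $h:\V\to\V$ satisfies $\ip{h(a)}{x-a}+F(x)-F(a)\ge0$ for all $x\in E$, and $b=h(a)$.
\item[$(iii)$] $\V$ is finite-dimensional, $\Theta$ is locally Lipschitz, $a$ is a local optimizer of $\Theta+F$ over $E$, and $b$ is a suitable element of the Clarke subdifferential $\partial\Theta(a)$.
\end{itemize}
If moreover $\dim\V=d<\infty$ and $\G\subseteq\Ort(\V)$, then $K(\G)<\infty$, and there are $a',b'$ that commute relative to $\G$ and satisfy
\[
\|a-a'\|^2+\|b-b'\|^2\le K(\G)\,\eps .
\]
Here $K(\G)\le Cd^k$ if $\G$ is saturated, in particular if it is the automorphism group of a semi-FTvN system.
\end{theorem}

\begin{proof}
In $(i)$ and $(iii)$, a change of sign reduces the proof to the case of a minimizer. For $D\in\Lie(\G)$ and small $t>0$,
\begin{equation}\label{eq:slope}
\Theta(\exp(tD)a)-\Theta(a)\ge F(a)-F(\exp(tD)a)\ge-\eps t\|D\|-O(t^2).
\end{equation}
In case $(i)$ this gives $\ip{Da}{b}\ge-\eps\|D\|$. Replacing $D$ by $-D$ yields $\df(a,b)\le\eps$. Case $(ii)$ is case $(i)$ with $\Theta=\ip{h(a)}{\cdot}$.

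In case $(iii)$, (\ref{eq:slope}) shows that the Clarke derivative of $\Theta$ at $a$ in the direction $Da$ is at least $-\eps\|D\|$. This derivative is the support function of the compact convex set $\partial\Theta(a)$ \cite{Cla}. By the minimax theorem, with $D$ ranging over the unit ball of $\Lie(\G)$,
\[
\max_{b\in\partial\Theta(a)}\ \min_{\|D\|\le1}\ip{Da}{b}=\min_{\|D\|\le1}\ \max_{b\in\partial\Theta(a)}\ip{Da}{b}\ge-\eps .
\]
A maximizing $b$ satisfies $\df(a,b)\le\eps$.

In finite dimension the infimum defining $\Delta$ is attained. The remaining claims follow from Theorems~\ref{thm:sigma} and~\ref{thm:poly}.
\end{proof}

Nothing is lost in passing from the optimization problem to the defect.

\begin{proposition}
Let $\dim\V<\infty$ and let $\G$ be a closed subgroup of $\Ort(\V)$. Then $K(\G)$ is the best constant in Theorem~\ref{thm:final}, already for linear $\Theta$. In particular, when $8$ divides $d$, the factor $Cd^k$ in Theorem~\ref{thm:main} cannot be replaced by any number smaller than $d/200$.
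\end{proposition}

\begin{proof}
Fix $a,b\in\V$ and $\eps>\df(a,b)$. Let $E=\G a$ and $\Theta=\ip{b}{\cdot}$. Define
\[
F(x)=\eps\min\{\|A-I\|:A\in\G,\ Aa=x\}\qquad(x\in E),
\]
and put $F=0$ outside $E$. For orthogonal $A$ and $B$ we have $\|BA-I\|\le\|B-I\|+\|A-I\|$ and $\|B^{-1}-I\|=\|B-I\|$. So $F$ is $\eps$-invariant on $E$.

The orbit map $\G\to E$ is open. So for $x\in E$ near $a$, a minimizing $A$ is near $I$ and equals $\exp D$ for a small $D\in\Lie(\G)$. Then
\[
(\Theta+F)(x)-(\Theta+F)(a)\ge\big(\eps-\df(a,b)\big)\|D\|-O(\|D\|^2)\ge0 .
\]
Thus $a$ is a local minimizer and $\Theta'(a)=b$. Any admissible constant $K$ therefore satisfies $\Delta(a,b)\le K\eps$. Letting $\eps$ decrease to $\df(a,b)$ gives $K\ge K(\G)$. The last claim follows from Proposition~\ref{prop:lower}.
\end{proof}

\noindent{\bf Concluding remarks.} The commutation principle is stable in every finite-dimensional semi-FTvN system, and the worst constant in dimension $d$ grows polynomially. We have not computed the exponent $k$ that the proof provides, and we do not know the optimal exponent beyond the fact that it is at least $1$.

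\end{document}
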